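# Minimax estimation of Sobol indices in an analytic model with Gaussian functional inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a nonlinear code driven by $p\ge2$ independent Gaussian processes of known laws, with Karhunen-Loève eigenvalues of order $l^{-1-2H}$. The code ranges over a ball of functions that are analytic in a strip, grow at most exponentially and have variance bounded below. Up to factors $n^{o(1)}$, we determine the minimax error for a Sobol index computed from $n$ exact runs. It is $n^{-1/2-2H}$ over all randomized adaptive designs and $n^{-2H}$ over deterministic designs. From a single i.i.d. sample it is $n^{-\gamma(1+\min(2H,1))}$, where $\gamma=\min\{1/2,\,4H/(4H+1)\}$. The single-sample exponent therefore exceeds that of classical pick-freeze exactly when $H>(\sqrt5-1)/8$. We also obtain the single-sample rate under Gaussian noise of any known level in $[0,1]$.

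**Mathematics Subject Classification:** 62G05, 62C20, 65C05, 65D32.

**Keywords:** sensitivity analysis, Karhunen-Loève expansion, quadratic functionals, minimax rates, design of experiments.

## Introduction

Simulators are often driven by whole curves, such as a forcing term or a time-dependent coefficient. When these curves are modelled as independent random processes, the Sobol index [19] of one of them is the share of the output variance that it explains. Runs are expensive, so one must decide how to spend them. One can draw an i.i.d. sample, use a deterministic design (FAST, quasi Monte Carlo, sparse grids), or use a structured random design. The pick-freeze scheme is of the last kind, and its error is of order $n^{-1/2}$ [13].

Fort, Klein, Lagnoux and Laurent [11] asked which set-up should be preferred for functional inputs. For a *linear* model, they showed that a $U$-statistic computed on one sample attains the rate $n^{-1/2}$, and they compared its variance with that of pick-freeze. Here we answer their question, at the level of rates, for analytic nonlinear models and all designs.

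Single-sample estimation is well developed for finite-dimensional inputs [8, 9], following the theory of quadratic functionals [3, 15]. For nonlinear functionals of a process, the available rates concern reconstruction and integration. Lipschitz functionals can be learned only at logarithmic rates [16], and Monte Carlo integration of them can hardly be improved [7]. Analyticity gives algebraic rates for polynomial approximation [1, 10, 17], sparse quadrature [10, 22] and regression [12, 14]. We know of no earlier minimax rate for Sobol indices in this setting.

More precisely, suppose that all inputs have eigenvalues of order $l^{-1-2H}$, as fractional Brownian motion with Hurst index $H$ does [5]. For the analytic class of Section 1 and noiseless outputs, we prove that the minimax error is $n^{-e+o(1)}$, with the following exponents.

| Design | Exponent $e$ |
|---|---|
| Single sample, $H\le1/4$ | $4H(1+2H)/(1+4H)$ |
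| Single sample, $1/4\le H\le1/2$ | $1/2+H$ |
| Single sample, $H\ge1/2$ | $1$ |
| Best deterministic design | $2H$ |
| Best randomized design | $1/2+2H$ |

The last line departs from the finite-dimensional theory. For Hölder classes, it is optimal to integrate a metamodel and correct it by Monte Carlo, which adds $1/2$ to the reconstruction exponent [2]. Here no metamodel has an exponent above $H$, and yet $1/2+2H$ is attainable. Our design uses a control variate with about $n^2$ coefficients, of which only about $n$ are ever computed.

Several ingredients are borrowed. The gain from the vanishing of odd moments is the mechanism of Zech and Schwab [22], and our deterministic upper bound is of the same type as theirs. Averaging over a prior against randomized algorithms goes back to Bakhvalov [2], and rank arguments are classical in cubature [20]. Random multilinear forms are used for lower bounds on Lipschitz classes in [4, 16].

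Section 1 sets up the model and two tools. Section 2 treats the single sample and Section 3 treats chosen designs. Section 4 compares them with pick-freeze.

## 1 Setting and notations

### 1.1 The model and the risks

Let $p\ge2$. Let $X^1,\dots,X^p$ be independent centered Gaussian variables, of known laws and full support, in separable Hilbert spaces with product $\mathbb H$. We write $x_{kl}$ for the $l$-th coordinate of $x^k$ in the Karhunen-Loève basis of $X^k$, and $\lambda_{kl}$ for the corresponding eigenvalue. The linear forms $\xi_{kl}(x)=x_{kl}/\sqrt{\lambda_{kl}}$ are i.i.d. standard normal under the law of $X=(X^1,\dots,X^p)$. We assume that
$$c\,l^{-1-2H_k}\le\lambda_{kl}\le C\,l^{-1-2H_k},\qquad H_k>0. \tag{1}$$
The model is
$$Y=F(X)+\sigma\varepsilon ,$$
where $\varepsilon$ is standard normal and independent of $X$. The level $\sigma\in[0,1]$ is known and may depend on $n$.

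For $\rho,M>0$ and $K\ge0$, let $\mathcal A(\rho,M,K)$ be the set of real functions on $\mathbb H$ that extend holomorphically to the strip $\{x+iy:\|y\|<\rho\}$ and satisfy there
$$|F(x+iy)|\le Me^{K\|x\|}.$$

**Example 1.1.** Every continuous polynomial, including the linear model of [11], belongs to such a class. So does any coordinate of $z(1)$, where $z'=(A_0+\sum_kx^k(t)A_k)z$ with fixed matrices $A_k$ and fixed $z(0)$, and $x^k\in\mathbb L^2([0,1])$. This follows from Picard iteration and Gronwall's lemma.

Fix a nonempty proper subset $u$ of $\{1,\dots,p\}$. Write $X^u=(X^k)_{k\in u}$, write $X^{-u}$ for the other inputs, and set
$$m(X^u)=\mathbb E(Y|X^u),\qquad S^u=\frac{\operatorname{Var}m(X^u)}{\operatorname{Var}Y},\qquad h=\min_kH_k,\qquad H=\min_{k\in u}H_k .$$
Choose $k_0$ with $H_{k_0}=h$, $k_1\in u$ with $H_{k_1}=H$, and $k_2\notin u$. For $r=1,2$, let $\phi_r$ be $\sin\xi_{k_r1}$ normalized to have variance one. These two functions are bounded on the strip by some $M_1$.

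We fix $\rho>0$, $K\ge0$ and $M\ge3M_1+2$, and work on
$$\mathcal F=\{F\in\mathcal A(\rho,M,K):\operatorname{Var}F(X)\ge1\}.$$
The minimax risk $\inf\sup_{F\in\mathcal F}\mathbb E|\widehat S-S^u|$ is denoted by:

- $R_n^{\rm iid}$ when the data are $n$ independent copies of $(X,Y)$;
- $R_n^{\rm det}$ when $n$ points of $\mathbb H$ are chosen successively, each as a measurable function of the previous outputs;
- $R_n^{\rm ran}$ when these choices may also use an independent random seed.

For upper bounds it suffices to estimate $\mathbb EY$, $\mathbb EY^2$ and $\mathbb Em^2$. Indeed, clip the three estimates to a known bounded range and bound the estimated variance below by $1$. The plug-in estimator of $S^u$ is then a bounded Lipschitz function of them.

A quantity is *negligible* if it is $O(n^{-B})$ for every $B$. Such statements, and all factors $n^{o(1)}$, are uniform over the function class.

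### 1.2 Piecewise polynomial approximation

Let $L=\lceil\log n/(\log\log n)^2\rceil$. Call a coordinate $x_{kl}$ *low* if $l\le L$ and *high* otherwise. Cut each low coordinate into intervals of length $(\log n)^{-1-\max_kH_k}$. This partitions $\mathbb H$ into cylinders $Q$. Their centers $c_Q$ are taken with high coordinates equal to zero.

A *cell* is a cylinder with $\|c_Q^k\|\le(\log n)^{2/3}$ for every $k$. Put $\pi_Q=\mathbb P(X\in Q)$, and let $\|\cdot\|_{Q,r}$ be the $\mathbb L^r$ norm conditionally on $X\in Q$.

Give $x_{kl}$ the weight $w_l=\lceil\log_2\max(l,L)\rceil$. For a multi-index $\alpha$, put $w(\alpha)=\sum w_l\alpha_{kl}$. Let $\mathcal P_J$ be the span of the monomials $x^\alpha$ with $w(\alpha)\le J$. For fixed $s\in(0,h)$, define
$$|x|_s^2=\sum_{k,l}4^{sw_l}x_{kl}^2,\qquad\Omega=\bigcup_{\text{cells }Q}\{x\in Q:|x-c_Q|_s\le\rho/2\}.$$
For a function $G$ and a cell $Q$, set
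$$P_{Q,J}(x)=\sum_{w(\alpha)\le J}\frac{\partial^\alpha G(c_Q)}{\alpha!}(x-c_Q)^\alpha,\qquad g_x(t)=G\big(c_Q+T_t(x-c_Q)\big),$$
where $T_t$ multiplies the coordinate $(k,l)$ by $t^{w_l}$. Then $P_{Q,J}\in\mathcal P_J$. The substitution $T_t$ is a dyadic form of Bohr's correspondence between power series and Dirichlet series.

**Lemma 1.** *Let $G$ range over a fixed class $\mathcal A(\rho,M',K')$, and let $0\le J=O(\log n)$. The following hold uniformly in the cell $Q$.*

1. *There are $n^{o(1)}$ cells. The probabilities $\mathbb P(X\notin\Omega)$ and $\mathbb P(X\notin\Omega\,|\,X\in Q)$ are negligible. Both $\sup_\Omega|G|$ and $\|G\|_{Q,4}$ are at most $n^{o(1)}$.*
2. *We have $\dim\mathcal P_J\le2^Jn^{o(1)}$. Every $P\in\mathcal P_J$ has degree at most $D=O(\log n/\log\log n)$, and $\|P\|_{Q,r}\le n^{o(1)}\|P\|_{Q,2}$ for each fixed $r\ge2$.*
3. *If $|x-c_Q|_s\le\rho/2$, then $g_x$ is holomorphic and bounded by $n^{o(1)}$ on $\{|t|<2^s\}$, and $P_{Q,J}(x)$ is the sum of its Taylor coefficients of orders $0,\dots,J$. Moreover,*
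$$\sup_{Q\cap\Omega}|G-P_{Q,J}|+\|G-P_{Q,J}\|_{Q,2}\le n^{o(1)}2^{-sJ}.$$

*Proof.* 1. The number of cells is $\exp(O(L\log\log n))$. By Gaussian concentration, $X$ misses all of them with probability at most $\exp(-c(\log n)^{4/3})$.

On $Q$, the low coordinates contribute $o(1)$ to $|X-c_Q|_s^2$. The high ones are independent of $\{X\in Q\}$ and contribute $\sum a_{kl}\xi_{kl}^2$, with $a_{kl}\le Cl^{-1-2(h-s)}$ and $l>L$. Thus $\sum a_{kl}\to0$ and $\max a_{kl}=o(1/\log n)$. Chernoff's bound with parameter $1/(4\max a_{kl})$ shows that this sum exceeds $\rho^2/8$ with negligible probability. The bounds on $G$ follow from the growth condition and Fernique's theorem.

2. For every $q>1$,
$$\dim\mathcal P_J\le2^{qJ}\prod_{k,l}(1-2^{-qw_l})^{-1}\le C_q2^{qJ}.$$
The degree is at most $J/\log_2L$. Under any log-concave law, a polynomial of degree at most $D$ satisfies $\|P\|_r\le(Cr)^D\|P\|_2$, with $C$ universal [6, Theorem 7]. The conditional law on $Q$ is log-concave, and $(Cr)^D=n^{o(1)}$.

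3. For $|t|<2^s$ we have $\|T_t(x-c_Q)\|\le\rho/2$, which gives holomorphy and the bound. Coordinates of weight above $J$ do not affect the coefficients of $g_x$ up to order $J$. Taylor's formula in the finitely many other coordinates identifies the sum of these coefficients. Since $g_x(1)=G(x)$, Cauchy's estimates give the bound on $Q\cap\Omega$.

By 1 and 2, the polynomial $P=P_{Q,J}$ satisfies
$$\|P\|_{Q,2}\le n^{o(1)}+\|P\|_{Q,4}\,\mathbb P(X\notin\Omega\,|\,X\in Q)^{1/4}\le n^{o(1)}+o(1)\|P\|_{Q,2}.$$
Hence $\|P\|_{Q,4}\le n^{o(1)}$, and $Q\setminus\Omega$ contributes negligibly to $\|G-P\|_{Q,2}$. □

The lemma holds for any finite family of inputs. In particular it applies to $X^u$ with any $s<H$.

### 1.3 Tensor features

Fix an input $k$, an integer $j\ge1$ and a parity. For $d\ge2$, split the $jd$ integers of that parity in $(d,(2j+1)d]$ into groups $I_1,\dots,I_j$ of size $d$. Put $N=d^j$ and
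$$v(x)=\exp\Big(-\sum_{l\in I_1\cup\dots\cup I_j}x_{kl}^2\Big)\bigotimes_{r=1}^j\frac{(\xi_{kl}(x))_{l\in I_r}}{\sqrt d}\ \in\mathbb R^N .$$
The map $v$ involves only coordinates $l>2$. In the next lemma, constants may depend on $j$, and $d\to\infty$.

**Lemma 2.**

1. *The map $v$ is entire, and $|v|\le CN^{H_k}$ on the strip.*
2. *The vector $v(X)$ is centered. Its covariance $\Gamma$ is diagonal, with entries in $[c/N,1/N]$. We have $\mathbb E|v(X)|^4\le C$ and, for an independent copy $X'$, $\mathbb E(v(X)\cdot v(X'))^4\le C/N^2$.*
3. *Let $g\in\mathbb R^N$ and $A\in\mathbb R^{N\times N}$ have i.i.d. standard normal entries. With probability tending to one, $|g\cdot v|\le C\sqrt d\,N^{H_k}$ and $|v^TAv|\le C\sqrt d\,N^{2H_k}$ on the strip.*
4. *If $N\asymp n^\beta$ with $\beta>1$, then $(v(X_i)\cdot v(X_{i'}))_{i,i'\le n}\succeq cI$ with probability tending to one.*

*Proof.* 1. Let $z=x+iy$ be the projection of a point of the strip on the coordinates involved. By (1), each tensor factor has norm at most $Cd^{H_k}\|z\|$. The exponential has modulus at most $e^{\rho^2-\|x\|^2}$, and $(\|x\|+\rho)^je^{-\|x\|^2}$ is bounded.

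2. Symmetry under sign changes gives the centering and the diagonal form. Since $\mathbb Ee^{-2\lambda\xi^2}=(1+4\lambda)^{-1/2}$ and $\mathbb E\xi^2e^{-2\lambda\xi^2}=(1+4\lambda)^{-3/2}$, each diagonal entry lies between $N^{-1}\exp(-6\sum_l\lambda_{kl})$ and $N^{-1}$. For the last two bounds, drop the exponential and use $\mathbb E|\xi|^4=d(d+2)$ and $\mathbb E(\xi\cdot\xi')^4=3d(d+2)$ in each factor.

3. The unit sphere of $\mathbb R^d$ has a $1/(2j)$-net with at most $(4j+1)^d$ points. The norm of a $j$-linear form is at most twice its maximum over $j$-tuples of net points. By a union bound, the form with coefficients $g$ has norm at most $C\sqrt d$ with probability tending to one. Complex arguments cost a factor $2^j$. As $v(z)$ is a pure tensor, $|g\cdot v(z)|\le C\sqrt d\,|v(z)|$. For $A$, replace $j$ by $2j$.

4. The vectors $\omega_i=v(X_i)/|v(X_i)|$ are tensor products of independent uniform unit vectors, so the $\sqrt N\omega_i$ are independent and isotropic. For such unit vectors, [21, Theorem 5.62] states that
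$$\mathbb E\big\|(\omega_i\cdot\omega_{i'})_{i,i'}-I\big\|\le C\Big(\log n\ \mathbb E\max_i\sum_{i'\ne i}(\omega_i\cdot\omega_{i'})^2\Big)^{1/2}.$$
By concentration on the sphere, the last expectation is at most $Cn(\log n)^j/N$. The right-hand side therefore tends to zero. Since $d$ is a power of $n$, with probability tending to one all the tensor factors at all sample points have norm in $[1/2,2]$. On this event $\min_i|v(X_i)|\ge c$. □

## 2 Estimation from a single sample

**Theorem 3.** *Assume (1), and let $\sigma=\sigma_n\in[0,1]$ be any sequence. Put*
$$\delta_n^2=\frac{\sigma^2+n^{-\min(2h,1)}}{n},\qquad\gamma=\min\Big\{\frac12,\frac{4H}{4H+1}\Big\}.$$
*Then $R_n^{\rm iid}=\delta_n^{2\gamma}\,n^{o(1)}$.*

**Comments.**

1. For fixed $\sigma>0$ the exponent is $\gamma$. The parametric rate, which holds in the linear model for every $H>0$ [11], is lost when $H<1/4$.
2. For $\sigma=0$ the exponent is $\gamma(1+\min(2h,1))$. The roughest input acts as a noise of variance $n^{-2h}$, whether or not it belongs to $u$.
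3. The exponent never exceeds $1$, because an analytic code can vary on an event that the sample does not visit.

### 2.1 Upper bound

*Proof.* Fix positive numbers $s<\min(h,1/2)$ and $s'<\min(H,1/4)$, and a small $\eta>0$. Put $\delta^2=(\sigma^2+n^{-2s})/n$ and $\gamma'=4s'/(4s'+1)$. Here $\lesssim$ hides a factor $n^{C\eta}$ with $C$ universal. We may assume that three independent samples of size $n$ are available.

**a) A pilot estimator.** Call a cell *heavy* if $n\pi_Q\ge n^\eta$, and then put $J_Q=\lfloor\log_2(n^{1-\eta}\pi_Q)\rfloor$. Let $\widehat P_Q$ be a least squares fit in $\mathcal P_{J_Q}$ to the observations of the first sample that fall in $Q$. Let $\widehat F$ equal $\widehat P_Q$ clipped at $\pm n^\eta$ on heavy cells, and zero elsewhere.

We use the following result of Oliveira [18]. Suppose that a function space of dimension $d$ satisfies $\|P\|_4^2\le\kappa\|P\|_2^2$. Then, with probability at least $1-2e^{-z}$, the empirical norm on $n'$ independent points satisfies
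$$\|P\|_{\rm emp}^2\ge\big(1-C\kappa\sqrt{(d+2z)/n'}\big)\|P\|_2^2\quad\text{for all }P\text{ in the space}.$$

Outside an event of negligible probability, each heavy cell contains at least $n\pi_Q/2$ points, all points lie in $\Omega$, and all $|\varepsilon_i|\le\log n$. By Lemma 1 and the result above with $z=\log^2n$, we may also require $\|P\|_{Q,2}\le2\|P\|_{\rm emp}$ on each $\mathcal P_{J_Q}$. We condition on such a first sample.

Let $P_{Q,J_Q}$ be the Taylor polynomial of $F$. The difference $\widehat P_Q-P_{Q,J_Q}$ is the empirical projection of $Y-P_{Q,J_Q}$, so
$$\|\widehat P_Q-P_{Q,J_Q}\|_{Q,2}\le n^{o(1)}(\sigma+2^{-sJ_Q}).$$
Apply Lemma 1 and Markov's inequality with arbitrarily high moments. Except with negligible probability, a new observation falls in a cell $Q$ and satisfies
$$|Y-\widehat F(X)|\le n^{2\eta}\big(\sigma+(n\pi_Q)^{-s}\big). \tag{2}$$
This includes the cells that are not heavy, where the right-hand side exceeds $n^\eta$.

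Let $R=Y-\widehat F(X)$ when $X$ lies in a cell and (2) holds, and $R=0$ otherwise. Then $Y-\widehat F(X)-R$ is negligible in every $\mathbb L^r$, $r<\infty$. Each cell is a product $Q'\times Q''$ of a cell for $X^u$ and a cell for $X^{-u}$. Since $2s<1$, on $\{X^u\in Q'\}$ we have
$$\mathbb E(R^2|X^u)\lesssim\sigma^2+(n\pi_{Q'})^{-2s}\sum_{Q''}\pi_{Q''}^{1-2s}\lesssim\frac{n\delta^2}{\pi_{Q'}}. \tag{3}$$
Summing over $Q'$ gives $\mathbb ER^2\lesssim n\delta^2$.

**b) The moments of $Y$.** For $r=1,2$, estimate $\mathbb EY^r$ on the second sample by
$$\mathbb E\widehat F(X)^r+\frac1n\sum_i\big(Y_i^r-\widehat F(X_i)^r\big).$$
The first term is computable because the law of $X$ is known. These estimators are unbiased. Their standard deviations are $\lesssim\delta$, since $|Y+\widehat F(X)|\lesssim1$ except with negligible probability.

**c) The quadratic term.** For each cell $Q'$ of $X^u$ with $\pi_{Q'}\ge\delta$, put
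$$J'_{Q'}=\Big\lfloor\frac4{4s'+1}\log_2\frac{\pi_{Q'}}{\delta}\Big\rfloor .$$
Consider the functions of $x^u$ that agree with an element of $\mathcal P_{J'_{Q'}}$ on each such cell and vanish elsewhere. Let $\Pi$ be the orthogonal projection on this space, and $(e_b)$ an orthonormal basis of it. From the second and third samples, form two independent copies $\widehat m_2,\widehat m_3$ of
$$\widehat m=\Pi\,\mathbb E(\widehat F(X)|X^u)+\sum_b\Big(\frac1n\sum_iR_i\,e_b(X_i^u)\Big)e_b .$$
We estimate $\mathbb Em^2$ by $\langle\widehat m_2,\widehat m_3\rangle$.

The mean $\mu$ of $\widehat m$ differs negligibly from $\Pi m$. The function $m(x^u)=\mathbb EF(x^u,X^{-u})$ belongs to $\mathcal A(\rho,CM,K)$. By Lemma 1 with exponent $s'$, the bias is, up to a negligible term,
$$\|m-\Pi m\|_2^2\lesssim\delta+\sum_{\pi_{Q'}\ge\delta}\pi_{Q'}(\delta/\pi_{Q'})^{2\gamma'}\lesssim\delta^{2\gamma'},$$
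where we used $2\gamma'<1$.

By (3), the covariance operator $\Sigma$ of $\widehat m$ is dominated, up to a factor $\lesssim1$, by multiplication by $\delta^2/\pi_{Q'}$ on each retained cell. Also $\|\mathbf 1_{Q'}\mu\|_2^2\lesssim\pi_{Q'}$. Hence
$$\operatorname{Var}\langle\widehat m_2,\widehat m_3\rangle=2\langle\mu,\Sigma\mu\rangle+\operatorname{tr}\Sigma^2\lesssim\delta^2+\sum_{\pi_{Q'}\ge\delta}\frac{\delta^4\,2^{J'_{Q'}}}{\pi_{Q'}^2}\lesssim\delta^{4\gamma'}.$$
Letting $\eta\downarrow0$, $s\uparrow\min(h,1/2)$ and $s'\uparrow\min(H,1/4)$ proves the upper bound. □

### 2.2 Lower bound

Two distinct analytic functions differ at almost every point, so one exact observation tells them apart. We therefore first hide a noise inside the code.

*Proof.* **a) An artificial noise.** Fix a small $\eta>0$. Let $0<\bar\sigma^2\le\sigma^2+n^{-2h-\eta}$ and $\bar\delta=\bar\sigma/\sqrt n$. Choose $j$ and $\beta>1$ with $\beta(2h+1/j)<2h+\eta$. Build $v$ on the even coordinates of input $k_0$, with $N\asymp n^\beta$, and set
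$$Z=\tau\,g\cdot v,\qquad\tau^2=C_0\min(\bar\sigma^2,n^{-2h-\eta}),$$
where $g$ is standard normal. For $C_0$ large, Lemma 2 gives three facts.

- With probability tending to one, $|Z|\le1$ on the strip.
- On a set of designs of probability tending to one, the conditional covariance matrix of $(Z(X_i)+\sigma\varepsilon_i)_i$ is at least $\bar\sigma^2I$. The divergences below are computed conditionally on such a design.
- The variable $\|Z\|_2^2=\tau^2g^T\Gamma g$ has standard deviation at most $\tau^2\sqrt{2/N}=o(\bar\delta)$.

We compare two priors $F=\phi_1+\phi_2+Z+W_r$, $r=0,1$, with $W_r$ independent of $Z$. In each case below, $|W_r|\le1$ on the strip and $F\in\mathcal F$ with probability tending to one. Moreover,
$$S^u=\frac{1+\mathbf 1_{k_0\in u}\|Z\|_2^2+a_r}{2+\sigma^2+\|Z\|_2^2+b_r},$$
where $a_r$ and $b_r$ are the changes that $W_r$ causes in $\operatorname{Var}m$ and $\operatorname{Var}Y$.

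Suppose that the two laws of the data are at total variation distance at most $1/2+o(1)$. Suppose also that $S^u$ concentrates, under the two priors, on two sets at distance $\Delta$. The usual reduction to testing then gives $R_n^{\rm iid}\ge c\Delta$. We bound total variation by Pinsker's inequality.

**b) A linear perturbation.** Take $\bar\sigma^2=\sigma^2+n^{-2h-\eta}$, $W_0=0$ and $W_1=\bar\delta\phi_1/2$. The Kullback divergence is at most $\sum_iW_1(X_i)^2/(2\bar\sigma^2)$, whose mean is $1/8$. Here $a_0=b_0=0$ and $a_1=b_1\asymp\bar\delta$. Thus
$$R_n^{\rm iid}\ge c\,\big((\sigma^2+n^{-2h-\eta})/n\big)^{1/2}. \tag{4}$$

**c) A rare event.** Take $\bar\sigma=n^{-h-1}$, $W_0=0$ and
$$W_1=\exp\big(-e^{-\theta(\xi_{k_12}-z_n)}\big),\qquad z_n=(1+\eta)\sqrt{2\log n},\qquad\theta=\frac{\pi\sqrt{\lambda_{k_12}}}{2\rho}.$$
The inner exponential has positive real part on the strip, so $|W_1|\le1$ there. With probability tending to one, all sampled values of $\xi_{k_12}$ are below $\sqrt{2\log n}$. Then all the $W_1(X_i)$ are negligible, and so is the divergence. On the other hand,
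$$a_1=b_1=\operatorname{Var}W_1\ge c\,\mathbb P(\xi_{k_12}>z_n),$$
which is much larger than $\bar\delta\le n^{-3/2}$. Hence
$$R_n^{\rm iid}\ge n^{-(1+\eta)^2+o(1)}. \tag{5}$$

**d) A main effect against an interaction.** Suppose that $H<1/4$, and take $\bar\sigma$ as in b). Choose $j'$ so large that $s=H+1/(2j')<1/4$. Build features $v'$ of order $j'$ on the odd coordinates of input $k_1$, with dimension $N'\asymp\bar\delta^{-4/(4s+1)}$ and covariance $\Gamma'$. Put $\tau'=c_0N'^{-s}$ and $\zeta=\xi_{k_22}$. With new independent standard normal vectors $g_1,g_2$, let
$$W_1=\tau'g_1\cdot v',\qquad W_0=\tau'\big((g_1\cdot v')\cos\zeta+(g_2\cdot v')\sin\zeta\big).$$
For small $c_0$, Lemma 2 bounds both by $1$ on the strip, with probability tending to one.

Their covariance kernels are $\tau'^2v'(x)\cdot v'(y)$ and the same kernel multiplied by $\cos(\zeta(x)-\zeta(y))$. These agree on the diagonal. Given the design, the outputs are Gaussian with equal means and covariances $\Sigma_0,\Sigma_1\succeq\bar\sigma^2I$. In Frobenius norm,
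$$\mathbb E\|\Sigma_1-\Sigma_0\|_F^2\le4n^2\tau'^4\|\Gamma'\|_F^2\le4n^2\tau'^4/N'.$$
The symmetrized Kullback divergence is
$$\tfrac12\operatorname{tr}\big(\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}(\Sigma_1-\Sigma_0)\big)\le\frac{\|\Sigma_1-\Sigma_0\|_F^2}{2\bar\sigma^4}.$$
The mean of this bound is at most $2\tau'^4/(\bar\delta^4N')\le Cc_0^4$, which is small.

Each of $a_1,b_1,b_0$ equals $\tau'^2\operatorname{tr}\Gamma'\,(1+o_{\mathbb P}(1))$, whereas $a_0$ carries the extra factor $(\mathbb E\cos\zeta)^2=e^{-1}$. Since $\operatorname{tr}\Gamma'\asymp1$ and $\tau'^2\ge c\bar\delta$, we obtain
$$R_n^{\rm iid}\ge c\,\bar\delta^{\,8s/(4s+1)}. \tag{6}$$

If $H\ge1/4$, (4) and (5) give the lower bound as $\eta\downarrow0$. If $H<1/4$, then $2h<1$, and (6) gives it as $\eta\downarrow0$ and $j'\to\infty$. □

### 2.3 Central limit theorem

Above the threshold $1/4$, the limit theorem of [11, Theorem 3] extends to nonlinear codes with the same variance formula.

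**Proposition 4.** *Assume (1), $H>1/4$, and that $\sigma$ is fixed. There is a single-sample estimator such that, for every $F\in\mathcal F$,*
$$\sqrt n(\widehat S-S^u)\xrightarrow{\mathcal L}\mathcal N\Big(0,\frac{\operatorname{Var}U}{(\operatorname{Var}Y)^2}\Big),\qquad U=2Y\big(m(X^u)-\mathbb EY\big)-S^u(Y-\mathbb EY)^2 .$$

*Proof.* Choose $1/4<s<H$, $1/(4s)<\beta<1$ and $0<4\eta<1-\beta$. Define $\Pi$ and $(e_b)$ as in Section 2.1, now with $2^{J'}\asymp n^\beta$ on every cell. Let $\widetilde Y$ be $Y$ clipped at $\pm n^\eta$, which changes it negligibly in $\mathbb L^4$. Estimate $\mathbb Em^2$ by
$$\frac1{n(n-1)}\sum_{i\ne i'}\widetilde Y_i\widetilde Y_{i'}\sum_be_b(X_i^u)e_b(X_{i'}^u).$$
The bias is at most $n^{-2s\beta+o(1)}=o(n^{-1/2})$. In Hoeffding's decomposition, the degenerate term has variance at most $n^{4\eta+\beta-2+o(1)}=o(1/n)$. The linear term is the centered empirical mean of $2\widetilde Y\,\Pi\mathbb E(\widetilde Y|X^u)$. This variable tends to $2Ym$ in $\mathbb L^2$, because $n^\eta\|m-\Pi m\|_2\to0$. Using the empirical moments of $Y$ and the Delta method concludes the proof. □

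## 3 Estimation with a chosen design

**Theorem 5.** *Assume (1) and $\sigma=0$. Then*
$$R_n^{\rm ran}=n^{-1/2-2h+o(1)},\qquad R_n^{\rm det}=n^{-2h+o(1)}.$$
*Both upper bounds are attained by nonadaptive designs.*

**Comments.**

1. The lower bounds allow adaptive choices anywhere in $\mathbb H$, including points that are very atypical for $X$.
2. The rules below have polynomially bounded weights. For each exponent below the optimal one, they therefore tolerate output errors of size $n^{-B}$ for some constant $B$.

### 3.1 Upper bounds

*Proof.* Let $X'$ be an independent copy of $X$. The pick-freeze identity reads
$$\mathbb Em^2=\mathbb E\,F(X^u,X^{-u})F(X^u,X'^{-u}).$$
This integrand belongs to $\mathcal A(\rho,M^2,2K)$ on a larger product of inputs with the same $h$. The other two integrands are $F$ and $F^2$. It thus suffices to integrate a function $G$ from a fixed analytic class.

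Fix $0<s<h$ and $J=\lceil2\log_2n\rceil$. Let $P=\sum_Q\mathbf 1_QP_{Q,J}$, the sum being over cells. By Lemma 1, $\|G-P\|_2\le n^{-2s+o(1)}$, so $\mathbb EP(X)$ approximates $\mathbb EG(X)$ within $n^{-2s+o(1)}$. For independent copies $X_i$ of $X$, the estimator
$$\mathbb EP(X)+\frac1n\sum_{i=1}^n(G-P)(X_i)\,\mathbf 1_\Omega(X_i) \tag{7}$$
has negligible bias and standard deviation at most $n^{-1/2-2s+o(1)}$. We show that (7) can be computed, to any fixed polynomial accuracy, from $n^{1+o(1)}$ values of $G$.

**a) One value of $P_{Q,J}$ costs $O(\log n)$ runs.** Suppose that $|x-c_Q|_s\le\rho/2$. Fix $1<r<2^s$ and $t_0\in(0,1)$ with $1+t_0<r-t_0$. Interpolate $g_x$ at the real nodes $it_0/\nu$, $0\le i\le\nu$. Each node requires one value of $G$. By Hermite's remainder formula on $|t|=r$, the interpolation error on the unit circle is at most
$$n^{o(1)}\Big(\frac{1+t_0}{r-t_0}\Big)^{\nu+1}.$$
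The same bound holds for the error in each Taylor coefficient.

Given $B$, take $\nu=\lceil C_B\log n\rceil\ge J$. By Lemma 1, the sum of the coefficients of orders $0,\dots,J$ of the interpolant is within $n^{-B}$ of $P_{Q,J}(x)$. The Lagrange polynomials are bounded by $(4e/t_0)^\nu$ on the unit circle, so the weights are polynomial in $n$. This computes the sum in (7) with $O(n\log n)$ runs.

**b) The mean of $P$ costs $n^{1+o(1)}$ runs.** Let $D$ be the degree bound of Lemma 1. On a cell $Q$, use the variables
$$y_{kl}=\frac{2D}{\rho}\,2^{sw_l}(x-c_Q)_{kl},$$
and write $P_{Q,J}=\sum_\alpha a_\alpha y^\alpha$. The moments $\mathbb E(y^\alpha|X\in Q)$ are known. They are at most $(CD)^{2D}2^{sJ}=n^{O(1)}$ in modulus.

By symmetry, such a moment vanishes unless every high exponent of $\alpha$ is even. The high part of $\alpha$ is then $2\alpha'$ with $w(\alpha')\le J/2$, which leaves at most $n^{1+o(1)}$ choices. The low part has at most $(J+1)^{O(L)}=n^{o(1)}$ choices.

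For each such $\alpha$, restrict $P_{Q,J}$ to the coordinates in the support of $\alpha$, setting the other $y_{kl}$ to zero. This gives a polynomial of degree at most $D$ in at most $D$ variables, in which $y^\alpha$ still has coefficient $a_\alpha$. Newton's formula writes it as
$$\sum_{|\beta|\le D}\Delta^\beta P_{Q,J}(0)\binom y\beta ,$$
where $\Delta^\beta$ denotes forward differences. The coefficients of $\binom y\beta$ are at most $1$ in modulus. Thus $a_\alpha$ is a linear combination, with total weight at most $8^D$, of at most $4^D=n^{o(1)}$ values of $P_{Q,J}$.

These values are taken at nonnegative integer points with $\sum y_{kl}\le D$. Such points satisfy $|x-c_Q|_s\le\rho/2$, so a) applies to them.

Summing over cells, $\mathbb EP(X)$ is a linear combination of $n^{1+o(1)}$ such values. The total weight is $n^{O(1)}$, with an exponent that does not depend on $B$. Taking $B$ large proves the claim.

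No node depends on the outputs, and the nodes in b) are deterministic. Replacing $n$ by $\lfloor n^{1-\eta}\rfloor$ to meet the budget, then letting $\eta\downarrow0$ and $s\uparrow h$, gives both upper bounds. □

### 3.2 Lower bounds

*Proof.* Fix $j$, and build $v$ on input $k_0$ with the least $d$ such that $N=d^j\ge2n$. Then $N\asymp n$. For a matrix $A$, put
$$Z=\tau\,v^TAv,\qquad F_Z=\phi_1(1+Z)+\phi_2,$$
$$a=\mathbb EZ(X)=\tau\langle A,\Gamma\rangle,\qquad b=\mathbb EZ(X)^2 .$$
If $|Z|\le1$ on the strip, then $F_Z\in\mathcal F$. Its variance is $2+2a+b$. The numerator of $S^u$ is $1+2a+b$ if $k_0\in u$, and $(1+a)^2$ otherwise. In both cases $S^u=\Psi(a,b)$, where $\Psi$ is smooth near the origin and $\partial_a\Psi(0,0)=1/2$.

**a) Deterministic designs.** Run the procedure on $\phi_1+\phi_2$, and let $x_1,\dots,x_n$ be its nodes. Let $A$ be the orthogonal projection on the complement of the span of the $v(x_i)$. With $\tau=c_0N^{-2h}$ and $c_0$ small, Lemma 2 gives $|Z|\le1$ on the strip.

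The function $Z$ vanishes at every node, so the procedure sees the same data for $F_Z$ as for $\phi_1+\phi_2$. But $A$ has rank at least $N/2$, so $a\asymp\tau$, while $b\le C\tau^2$. The two indices differ by at least $c\tau$. Hence $R_n^{\rm det}\ge cn^{-2h}$.

**b) Randomized designs.** Let $A$ have i.i.d. standard normal entries, and take $\tau=c_0N^{-2h}d^{-1/2}$. By Lemma 2, $F_Z\in\mathcal F$ with probability tending to one.

Condition on the seed. At each node $x_i$, reveal $\langle A,v(x_i)v(x_i)^T\rangle$, which determines $F_Z(x_i)$. Let $E$ be the span of the $n$ matrices $v(x_i)v(x_i)^T$. Each query is a linear form in $A$ determined by the previous answers. By induction, given all the answers, the projection of $A$ on $E$ is known and its projection on $E^\perp$ is standard normal.

Every matrix in $E$ has rank at most $n$. By the Eckart-Young theorem, $a$ is therefore conditionally normal with standard deviation
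$$\tau\operatorname{dist}_F(\Gamma,E)\ge\tau\sqrt{N-n}\;\frac cN\ge\frac{c'\tau}{\sqrt N}. \tag{8}$$

The variable $b$ is a quadratic form in the Gaussian entries of $A$. By Lemma 2, its prior mean is $\bar b=\tau^2\mathbb E|v(X)|^4\le C\tau^2$, and its prior variance is
$$2\tau^4\,\mathbb E(v(X)\cdot v(X'))^4\le C\tau^4/N^2 .$$
Also $a\to0$ in probability. Thus $S^u=\Psi(a,\bar b)+o_{\mathbb P}(\tau/\sqrt N)$. On a fixed neighbourhood of zero, $\Psi(\cdot,\bar b)$ has slope at least $1/4$.

Up to an event of probability $o(1)$, the inequality $|\widehat S-S^u|\le c_1\tau/\sqrt N$ therefore confines $a$ to an interval of length $16c_1\tau/\sqrt N$ determined by the answers. For small $c_1$, (8) shows that this has probability at most $1/2$. So with probability at least $1/2-o(1)$, we have both $F_Z\in\mathcal F$ and an error above $c_1\tau/\sqrt N$. Consequently
$$R_n^{\rm ran}\ge c_j\,n^{-1/2-2h-1/(2j)}.$$
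Since $j$ is arbitrary, the proof is complete. □

**Remark 3.1.** Use instead the prior $F=\phi_1+\phi_2+\tau g\cdot v$, with $\tau=c_0N^{-h}d^{-1/2}$. Any design leaves at least $N/2$ Gaussian directions of $g$ unobserved. As $\Gamma\succeq(c/N)I$, every reconstruction of $F$ has $\mathbb L^2$ error at least $c\tau$ with probability tending to one. No metamodel therefore has a worst-case error below $n^{-h-o(1)}$.

**Remark 3.2.** The extension to dependent inputs is raised in [11]. The upper bounds of Theorems 3 and 5 hold for jointly Gaussian inputs of known joint law satisfying (1), with $H$ replaced by $h$. Indeed, $\bar X=\mathbb E(X|X^u)$ and $X-\bar X$ are independent. Their covariances are dominated by that of $X$, so their eigenvalues are $O(l^{-1-2h})$. Our upper bounds use only this half of (1). It remains to apply them to the two-input code $(x,x')\mapsto F(x+x')$.

## 4 Comparison with the pick-freeze estimator

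Suppose that all the $H_k$ equal $H$. The simulations of [11] use linear models with Brownian inputs ($H=1/2$) and fractional Brownian inputs with $H=1/8$. For analytic codes with these inputs, the exponents are as follows.

| Method | $H=1/8$ | $H=1/2$ |
|---|---|---|
| Classical pick-freeze | $1/2$ | $1/2$ |
| Single sample, fixed $\sigma>0$ | $1/3$ | $1/2$ |
| Single sample, $\sigma=0$ | $5/12$ | $1$ |
| Best deterministic design, $\sigma=0$ | $1/4$ | $1$ |
| Best randomized design, $\sigma=0$ | $3/4$ | $3/2$ |

For noiseless codes and general $H$, Theorems 3 and 5 order the exponents completely.

1. A single sample beats classical pick-freeze exactly when $16H^2+4H>1$, that is, when $H>(\sqrt5-1)/8\approx0.155$.
2. The best deterministic design beats classical pick-freeze exactly when $H>1/4$. It beats the single sample exactly when $H>1/2$.
3. The best randomized design beats all three for every $H>0$.

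## 5 Conclusion

In the linear model, the two estimators compared in [11] differ only through their asymptotic variances. For analytic codes with Gaussian functional inputs, the design determines the rate itself. Without noise, the optimal exponent is $1/2+2h$. It is reached by applying the pick-freeze identity to a control variate that can be evaluated and integrated without being reconstructed.

These results assume that the input law is known, and they leave the factors $n^{o(1)}$ undetermined. In our constructions those factors are large, and we make no claim about performance at moderate $n$. The best randomized rate under a small but nonzero noise also remains open.
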